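# The Filter Order Needed for Frequency-limited $\mathcal H_2$ Model Order Reduction of Linear Quadratic Output Systems of Relaxation Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-limited model order reduction involves a matrix logarithm, which can be avoided by replacing the ideal frequency band with a filter. This paper determines how the filter order $n_v$ must grow with the reduced order $k$ if near-minimizers of the filtered error are to remain near-optimal on the band.

For linear quadratic output systems of relaxation type, a Chebyshev filter of prototype order $2k+1$ loses only an absolute constant against the best well-damped reduced model, whatever the state dimension and the band. For scalar linear systems of this type, the same holds against all reduced models. Converse results are proved for low-pass bands and symmetric single-input systems with an energy output whose spectral measure satisfies Szegő's condition on an interval. For these systems, filters of order $o(k)$ give the same exponential in-band rate as no filter at all. A Butterworth filter of order $n_v\ge k$ loses a factor $\exp(\Theta(k^3/n_v^2))$, up to powers of $k$. The least order at which a filter preserves the optimal rate is asymptotically $\theta^*k$, with an explicit $\theta^*<2$ that tends to $2$ as the band shrinks.

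**Keywords:** $\mathcal H_2$-optimal, frequency-limited, filter order, Markov function, model order reduction, quadratic output

## 1. Introduction

A linear quadratic output (LQO) system has linear dynamics, and its outputs are quadratic functions of the state, such as stored energies. With $m$ inputs and $p$ outputs, it reads

$$
G:\quad \dot x=Ax+Bu,\qquad y=Cx+\begin{bmatrix}x^TM_1x&\cdots&x^TM_px\end{bmatrix}^T .
$$

Its transfer functions are

$$
G_1(s)=C(sI-A)^{-1}B,\qquad G_{2,i}(s_1,s_2)=B^T(s_1I-A)^{-T}M_i(s_2I-A)^{-1}B .
$$

A reduced-order model (ROM) $G_k$ is a real system $(A_k,B_k,C_k,M_{k,i})$ of the same form with $k$ states. For an even weight $w\ge0$, put

$$
\|G\|_w^2=\frac1{2\pi}\int\|G_1(j\nu)\|_F^2\,w(\nu)\,d\nu+\frac1{4\pi^2}\sum_{i=1}^p\iint\|G_{2,i}(j\nu_1,j\nu_2)\|_F^2\,w(\nu_1)w(\nu_2)\,d\nu_1d\nu_2 .
$$

When $w$ is the indicator of a band $\Omega=\{\omega_1\le|\nu|\le\omega_2\}$, this is the $\mathcal H_{2,\omega}$ norm of Zulfiqar, Song, Xiao, Uddin and Sreeram [1], written here as $\|G\|_\Omega$. When $w(\nu)=|v(j\nu)|^2$ for a filter $v$, we write $\|G\|_v$.

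Reduction on a band goes back to Gawronski and Juang [2], and its $\mathcal H_2$ version was studied in [3]. For LQO systems, balanced truncation and $\mathcal H_2$-optimal reduction were developed in [4, 5] and carried over to bands in [6, 1]. The band Gramians contain a matrix logarithm, which is expensive to compute for large systems. The algorithm of [1] avoids it by using a low-order Butterworth filter, and therefore works with $\|\cdot\|_v$ in place of $\|\cdot\|_\Omega$.

This substitution has been judged by how closely the two sets of Gramians agree. However, the optimal in-band error is often exponentially small in $k$, so even slight leakage from the stopband can dominate the filtered cost. This raises the question studied here: *how many filter states are needed per reduced state?*

The paper makes four contributions. First, for systems of relaxation type, a Chebyshev filter of prototype order $2k+1$ is shown to make the two error norms equivalent on well-damped ROMs, with absolute constants (Theorem 3.6). The other three concern low-pass bands and the symmetric systems of Assumption 3.7 (Theorem 3.8). Second, a filter of order $o(k)$ is shown to forfeit the whole gain in exponential rate that the band offers. Third, a Butterworth filter is shown to need order about $k^{3/2}$ to keep its loss polynomial in $k$. Fourth, the exact critical ratio $n_v/k$ over all admissible filters is found, which shows that the coefficient $2$ in the first result cannot be lowered.

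These statements concern near-minimizers of the filtered cost, however they are computed. We do not claim that the iteration in [1] finds such a near-minimizer.

## 2. Literature Review

This section recalls the filter substitution and the approximation theory used to analyze it.

### 2.1. Filter Approximation of the Matrix Logarithm [1]

The band enters the Gramian equations through

$$
F_\omega=\frac1{2\pi}\int_\Omega(j\nu I-A)^{-1}d\nu .
$$

In [1], this matrix is replaced by $\frac1{2\pi}\int|v(j\nu)|^2(j\nu I-A)^{-1}d\nu$, whose action on a vector costs $n_v$ shifted linear solves. Butterworth filters of order 16 are used there for $k\le10$, and a filter of order 2 is used for $k=30$.

It was observed earlier that weighted and frequency-limited reduction approach each other as the filter order grows [7]. We know of no previous result that relates the required filter order to $k$.

### 2.2. Rational Approximation of Markov Functions [8–10]

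In this paper, a *Markov function* is

$$
f(s)=\int\frac{d\mu(\lambda)}{s-\lambda},
$$

where $\mu\ge0$ is a finite measure with compact support in $(-\infty,0)$. Gonchar [8] expressed the rate of best rational approximation of such functions through a condenser modulus; see [11] for a recent discussion of such rates. Andersson [9] and Baratchart, Stahl and Wielonsky [10] obtained sharper estimates using multipoint Padé approximants and Blaschke products. Lemmas A.1 and A.2 below adapt that method.

These works use a fixed norm. Here the weight changes with $k$, and a model optimized in one norm is judged in another.

## 3. Main Work

We first show that the error of a relaxation system is a polynomial of degree at most $2k$ times a factor that can be controlled. This leads to the guarantee for Chebyshev filters. We then compare all filters on a class of systems for which the rates can be found exactly.

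### 3.1. Filters and Systems

**Definition 3.1.** A real, stable, proper rational function $v$ of order $n_v$ is an *admissible filter* if $|v(j\nu)|\le1$ for all $\nu$ and $|v(j\nu)|^2\ge1/2$ on $\Omega$. Let

$$
\mathcal E_k=\inf\|G-G_k\|_\Omega,\qquad \mathcal E_k(v)=\inf_{A_k\ \mathrm{Hurwitz}}\|G-G_k\|_v,
$$

where the first infimum is over all ROMs, stable or not. For $\Gamma\ge1$, a Hurwitz ROM is *$\Gamma$-optimal for $v$* if $\|G-G_k\|_v\le\Gamma\mathcal E_k(v)$.

Every admissible filter satisfies

$$
\|G-G_k\|_\Omega\le2\|G-G_k\|_v. \tag{1}
$$

Put $\xi(\nu)=(\nu^2-\omega_1\omega_2)/((\omega_2-\omega_1)\nu)$, so that $\Omega=\{|\xi|\le1\}$. The Butterworth and Chebyshev filters of prototype order $d$ are given by

$$
|v(j\nu)|^2=\frac1{1+\xi^{2d}}\qquad\text{and}\qquad|v(j\nu)|^2=\frac1{1+T_d(\xi)^2},
$$

where $T_d$ is the Chebyshev polynomial. Both are admissible, with $n_v=d$ if $\omega_1=0$ and $n_v=2d$ otherwise.

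**Definition 3.2.** The system $G$ is of *relaxation type* if each scalar entry of $G_1$ is a Markov function up to sign, and each scalar entry of each $G_{2,i}$ has the form

$$
\pm\iint\frac{d\mu(\lambda_1,\lambda_2)}{(s_1-\lambda_1)(s_2-\lambda_2)}
$$

with a finite measure $\mu\ge0$ of compact support in $(-\infty,0)^2$. A Hurwitz ROM is *well damped* if the eigenvalues of $A_k$ satisfy $|\operatorname{Im}\lambda|\le|\operatorname{Re}\lambda|$.

The name follows the linear theory [12]. The class contains the single-input systems with $A=A^T\prec0$, rows of $C$ proportional to $B^T$, and matrices $M_i\succeq0$ commuting with $A$, such as $I$ and $-A$. It also contains all systems with diagonal $A\prec0$ and entrywise nonnegative $B$, $C$, $M_i$.

### 3.2. Structure of the Error

Let $q$ be a real monic polynomial of degree $k$, and let $\mathcal R_q$ be the space of real strictly proper rational functions with denominator $q$.

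Call $\mu$ *simple* if it consists of finitely many atoms, more than $k$ in number, none of which is a root of $q$. Every $\mu$ supported in a compact interval of $(-\infty,0)$ is a weak limit of simple measures on that interval. The Markov functions then converge in $L^2(j\mathbb R)$.

The first lemma is an elementary case of the factorization of generalized Nevanlinna functions [13].

**Lemma 3.3.** *Let $\mu$ be simple and $r\in\mathcal R_q$. There is a real polynomial $N$ of degree at most $2k$, positive at the atoms, such that*

$$
f-r=\frac{N}{q^2}\,S,\qquad S(s)=\int\frac{q(\lambda)^2}{N(\lambda)}\frac{d\mu(\lambda)}{s-\lambda}, \tag{2}
$$

*and $q^2d\mu/N$ has mass one. For $\nu>0$, the function $|S(j\nu)|$ decreases and $\nu|S(j\nu)|$ increases.*

*Proof.* Let $0>\lambda_1>\dots>\lambda_L$ be the atoms. These are the only finite poles of $q^2(f-r)$, and they are simple with positive residues. Hence this function has a zero $\gamma_i$ in each interval $(\lambda_{i+1},\lambda_i)$. Put

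$$
S=\frac{\prod_{i<L}(s-\gamma_i)}{\prod_{i\le L}(s-\lambda_i)} .
$$

By interlacing, the residues of $S$ are positive, and they sum to one. The quotient $N=q^2(f-r)/S$ has no finite poles and is $O(s^{2k})$. Comparing residues gives (2) and the positivity of $N$ at the atoms. The monotonicity follows from

$$
|S(j\nu)|^2=\frac1{\nu^2+\lambda_L^2}\prod_{i<L}\frac{\nu^2+\gamma_i^2}{\nu^2+\lambda_i^2},\qquad
\nu^2|S(j\nu)|^2=\frac{\nu^2}{\nu^2+\lambda_1^2}\prod_{i<L}\frac{\nu^2+\gamma_i^2}{\nu^2+\lambda_{i+1}^2}.\qquad\square
$$

For one Markov function, complex or unstable poles gain at most a factor two at any frequency. The proof is a version of Céa's argument for Galerkin methods.

**Lemma 3.4.** *Let $\mu$ be simple and $r\in\mathcal R_q$. There is a real strictly proper $\tilde r$ with at most $k$ poles, all negative, such that $|f-\tilde r|\le2|f-r|$ on the imaginary axis.*

*Proof.* Let $Q$ be the monic orthogonal polynomial of degree $k$ for $d\tilde\mu=d\mu/N$. Its roots are negative. The function

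$$
Q(s)f(s)-N(s)\int\frac{Q(\lambda)\,d\tilde\mu(\lambda)}{s-\lambda}
$$

has no finite poles. It is $O(s^{k-1})$, because orthogonality makes the integral $O(s^{-k-1})$. Let $\tilde r$ be this polynomial divided by $Q$.

Fix $s=j\nu$ with $q(s)\ne0$; the other points follow by continuity. Put

$$
\phi=\frac{Q}{Q(s)},\qquad\psi=\frac{q}{q(s)},\qquad\|\phi\|^2=\int\frac{|\phi|^2\,d\tilde\mu}{|s-\lambda|}.
$$

The quotient $(\phi-\psi)/(s-\lambda)$ is a polynomial in $\lambda$ of degree less than $k$. Orthogonality gives

$$
\int\frac{|\phi|^2\,d\tilde\mu}{\bar s-\lambda}=\int\frac{\phi\bar\psi\,d\tilde\mu}{\bar s-\lambda}.
$$

The numbers $1/(\bar s-\lambda)$ lie in one quadrant, so the left side has modulus at least $\|\phi\|^2/\sqrt2$. Hence $\|\phi\|\le\sqrt2\|\psi\|$. Orthogonality to $(1-\psi)/(s-\lambda)$ now gives

$$
|(f-\tilde r)(s)|=\Big|N(s)\int\frac{\phi\psi\,d\tilde\mu}{s-\lambda}\Big|\le\sqrt2\,|N(s)|\,\|\psi\|^2 .
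$$

The quadrant argument applied to (2) gives $|(f-r)(s)|\ge|N(s)|\,\|\psi\|^2/\sqrt2$. $\square$

### 3.3. Sufficiency of a Chebyshev Filter

**Lemma 3.5.** *Let $v$ be the Chebyshev filter of prototype order $d\ge2k+1$, and let $q$ be the characteristic polynomial of a well-damped ROM. For every Markov function $f$ and every $r\in\mathcal R_q$,*

$$
\int_{\mathbb R}|v(j\nu)|^2|(f-r)(j\nu)|^2d\nu\le9\int_\Omega|(f-r)(j\nu)|^2d\nu .
$$

*Proof.* Let $z(\nu)=\xi-\sqrt{\xi^2-1}$, with the branch $|z|\le1$. Since $\xi$ maps the upper half-plane into itself, $z$ is analytic there and continuous up to $\mathbb R$. It is unimodular on $\Omega$ and real on $\mathbb R\setminus\Omega$. Moreover, $z=O(1/\nu)$ at infinity, and $z=O(\nu)$ at zero if $\omega_1>0$.

Let $P$ be a real polynomial of degree at most $2k$. If $\omega_1>0$, we also allow such a polynomial divided by $\nu^{2k+1}$. As in the proof of the Fejér–Riesz inequality [14], Cauchy's theorem gives $\int_{\mathbb R}(Pz^d)^2d\nu=0$. Off $\Omega$ we have $|T_d(\xi)|\ge|z|^{-d}/2$. Therefore

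$$
\int_{\mathbb R\setminus\Omega}|v|^2|P|^2\le4\int_{\mathbb R\setminus\Omega}|P|^2z^{2d}\le4\int_\Omega|P|^2. \tag{3}
$$

Separating real and imaginary parts extends (3) to complex coefficients.

By approximation, we may assume that $\mu$ is simple. Then $|f-r|=|N|\,\varrho$ on the axis, where $\varrho(\nu)=|S(j\nu)|/|q(j\nu)|^2$. The damping condition makes $|q(j\nu)|^2$ a polynomial of degree $k$ in $\nu^2$ with nonnegative coefficients. By Lemma 3.3, $\varrho$ decreases and $|\nu|^{2k+1}\varrho$ increases with $|\nu|$. Applying (3) to $P=N(j\nu)$ gives

$$
\int_{|\nu|>\omega_2}|v|^2|f-r|^2\le4\varrho(\omega_2)^2\int_\Omega|N|^2\le4\int_\Omega|f-r|^2 .
$$

If $\omega_1>0$, the choice $P=N(j\nu)/\nu^{2k+1}$ gives the same bound for the region $|\nu|<\omega_1$. The band itself contributes at most $\int_\Omega|f-r|^2$. $\square$

**Theorem 3.6.** *Let $G$ be of relaxation type, let $0\le\omega_1<\omega_2$, and let $v$ be the Chebyshev filter of prototype order $d\ge2k+1$. Every well-damped ROM satisfies*

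$$
\tfrac12\|G-G_k\|_\Omega\le\|G-G_k\|_v\le9\|G-G_k\|_\Omega. \tag{4}
$$

*Every ROM that is $\Gamma$-optimal for $v$, well damped or not, satisfies*

$$
\|G-G_k\|_\Omega\le18\,\Gamma\inf_{\tilde G_k\ \mathrm{well\ damped}}\|G-\tilde G_k\|_\Omega. \tag{5}
$$

*If $m=p=1$ and $M_1=0$, such a ROM also satisfies $\|G-G_k\|_\Omega\le12\,\Gamma\mathcal E_k$.*

*Proof.* The left inequality in (4) is (1). For the right one, Lemma 3.5 applies directly to each entry of the linear error.

Let $e_2$ be an entry of a quadratic error, and fix any real $\nu_2$. The real and imaginary parts of $1/(j\nu_2-\lambda_2)$ each have one sign for $\lambda_2<0$. Hence $e_2(\cdot,j\nu_2)=\epsilon_1+j\epsilon_2$, where each $\epsilon_i$ is, up to sign, a Markov function minus an element of $\mathcal R_q$.

The cross term in $|\epsilon_1+j\epsilon_2|^2$ is odd in $\nu_1$, so it integrates to zero against even weights. Lemma 3.5 gives

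$$
\int_{\mathbb R}|v(j\nu_1)|^2|e_2|^2d\nu_1\le9\int_\Omega|e_2|^2d\nu_1 .
$$

Multiply by $|v(j\nu_2)|^2$ and integrate. Then apply the same argument in $\nu_2$ for each $\nu_1\in\Omega$. This gives the factor $81$ for the squared norms and proves (4). Inequality (5) follows from (1) and (4).

In the scalar linear case, Lemma 3.4 and approximation by simple measures show that the infimum in (5) is at most $2\mathcal E_k$ and is approached by linear ROMs. For those, the constant $9$ in (4) becomes $3$. $\square$

**Remark 1.** Real poles alone do not imply (4). For $G_1=s^L/(s+\omega_2)^{L+1}$, $M_1=0$ and $G_k=0$, the band error decays exponentially in $L$. For any fixed filter, the filtered error decays only algebraically.

### 3.4. Comparison of Filters

From now on, $\Omega=[-\omega,\omega]$ and $E=j\Omega$. To let $k$ tend to infinity, we use systems with continuous spectrum.

**Assumption 3.7.** We have $m=p=1$ and

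$$
G_1(s)=\kappa_1\int\frac{d\mu(\lambda)}{s-\lambda},\qquad G_{2,1}(s_1,s_2)=\kappa_2\int\frac{d\mu(\lambda)}{(s_1-\lambda)(s_2-\lambda)},
$$

with real $(\kappa_1,\kappa_2)\ne(0,0)$. The finite measure $\mu\ge0$ has support $K=[-\beta,-\alpha]$, where $0<\alpha<\beta$, and its density satisfies Szegő's condition

$$
\int_K\frac{\ln\mu'(\lambda)\,d\lambda}{\sqrt{(\lambda+\beta)(-\alpha-\lambda)}}>-\infty .
$$

Thus $A$ is self-adjoint, $\mu$ is the spectral measure of $B$, and $y=\kappa_1B^Tx+\kappa_2x^Tx$.

Let $\ell_\omega$ be the modulus of the ring $\hat{\mathbb C}\setminus(K\cup E)$, that is, the logarithm of the ratio of radii of a conformally equivalent annulus. Mapping $\hat{\mathbb C}\setminus E$ onto the disc turns this ring into Grötzsch's ring [15], and gives

$$
\ell_\omega=\frac\pi2\,\frac{\mathsf K(\sqrt{1-r_\omega^2})}{\mathsf K(r_\omega)},\qquad
r_\omega=\tanh\Big(\frac12\int_\alpha^\beta\frac{dx}{x\sqrt{1+x^2/\omega^2}}\Big). \tag{6}
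$$

Here $\mathsf K$ is the complete elliptic integral of the first kind. In particular, $d\ell_\omega/d\omega<0$. The value $\ell_\infty$ corresponds to the whole imaginary axis.

Let $\sigma$ be the equilibrium probability measure on the plate $K$ of the condenser $(K,E)$, and define

$$
\theta^*=\frac4\pi\int_K\arctan\frac{|\lambda|}{\omega}\,d\sigma(\lambda)\in(0,2). \tag{7}
$$

**Theorem 3.8.** *Let Assumption 3.7 hold, and fix $\omega>0$ and $\Gamma\ge1$. For $k\ge2$, let $G_k$ be $\Gamma$-optimal for an admissible filter $v$, which may depend on $k$, and put $I_k=\|G-G_k\|_\Omega$. All constants below depend only on $G$, $\omega$ and $\Gamma$.*

**(a)** *We have $\ln\mathcal E_k=-2k\ell_\omega+O(\ln k)$. For the Chebyshev filter with $n_v\ge2k+1$, also $\ln I_k=-2k\ell_\omega+O(\ln k)$.*

**(b)** *For every admissible filter, $\ln I_k=-2k\ell_\infty+O(n_v+\ln k)$.*

**(c)** *For the Butterworth filter, there are $c_1,c_2>0$ such that*

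$$
c_1\Lambda-O(\ln k)\le\ln\frac{I_k}{\mathcal E_k}\le c_2\Lambda+O(\ln k),\qquad\Lambda=\min\Big(k,\frac{k^3}{n_v^2}\Big).
$$

**(d)** *If $\ln I_k=-2k\ell_\omega+o(k)$ along a sequence of orders $k\to\infty$, then $\liminf n_v/k\ge\theta^*$ along that sequence. Conversely, there are strictly proper admissible filters of order $\lceil\theta^*k\rceil$ for which all $\Gamma$-optimal ROMs attain this rate.*

*Proof.* The argument uses potential theory and is given in the Appendix. $\square$

Part (b) includes $v\equiv1$. Filters of order $o(k)$ therefore have the in-band rate of ordinary $\mathcal H_2$ reduction.

By (c), the Butterworth loss is polynomial in $k$ exactly when $n_v\ge c\,k^{3/2}/\sqrt{\ln k}$ for some $c>0$.

By (7), $\theta^*\ge\frac4\pi\arctan(\alpha/\omega)$, which tends to $2$ as $\omega\to0$. Hence no admissible filters of order $(2-\varepsilon)k$ can give a bound like (5) for all relaxation systems and low-pass bands.

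**Remark 2.** For each fixed $k$ and $v$, parts (a)–(c) also apply to all sufficiently fine finite-dimensional discretizations that converge to $G$ in $\mathcal H_2$. Indeed, $\mathcal E_k>0$ and $\mathcal E_k(v)>0$, so their $\Gamma$-optimal ROMs are eventually $2\Gamma$-optimal for $G$.

## 4. Illustrative Example

The numbers in this section are evaluations of (6) and (7), not simulation results.

Consider a semi-infinite RC ladder with $B=e_1$ and $y=x^Tx$. The matrix $A$ is symmetric tridiagonal, with diagonal entries $-101/2$ and off-diagonal entries $99/4$. Its spectral measure is the semicircle law on $[-100,-1]$, so Assumption 3.7 holds. For $\omega=1$, we obtain $\ell_\omega\approx2.233$ and $\ell_\infty\approx0.824$.

The variable $t=\operatorname{arsinh}(\omega/|\lambda|)$ is hyperbolic arclength on $K$ in $\hat{\mathbb C}\setminus E$, so $\sigma$ is symmetric about the midpoint in this variable. The integrand of (7) is convex in $t$. Comparing its mean with its midpoint and endpoint values gives $1.45<\theta^*<1.50$.

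| Weight | Asymptotic in-band digits per reduced state |
|---|---|
| Ideal band | 1.94 |
| Chebyshev filter of order $2k+1$ | 1.94 |
| Filter of Theorem 3.8(d), of order $\lceil\theta^*k\rceil$ | 1.94 |
| Any admissible filter of order at most $1.45k$ | strictly fewer |
| Butterworth filter of order $\theta k$, any fixed $\theta$ | strictly fewer |
| Any fixed admissible filter, or no filter | 0.72 |

## 5. Conclusion

For relaxation systems, a filter can replace the matrix logarithm, provided that its order grows with the reduced order. A Chebyshev filter of prototype order $2k+1$ loses only an absolute constant against well-damped ROMs. On low-pass bands and under Assumption 3.7, the critical number of filter states per reduced state is $\theta^*$. In the same setting, Butterworth filters need order about $k^{3/2}$, and fixed filters give no gain in exponential rate.

It remains open whether (5) holds against all ROMs, with an absolute constant, for energy outputs.

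## Appendix

This appendix proves Theorem 3.8. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $G$, $\omega$ and $\Gamma$.

Put $\mathbb J=j\mathbb R\cup\{\infty\}$ and $\langle s\rangle=(1+|s|^2)^{1/2}$, and let $\chi(s,t)=|s-t|/(\langle s\rangle\langle t\rangle)$ be the chordal distance. The norm $\|\cdot\|_2$ is that of $L^2(j\mathbb R,d\nu)$.

For a compact set $F$, let $g_F$ be the Green function of $\hat{\mathbb C}\setminus F$, extended by zero, and put $U_F^\eta=\int g_F(\cdot,\zeta)\,d\eta(\zeta)$. A *Blaschke product* $b$ is a finite Blaschke product on $\hat{\mathbb C}\setminus K$ that is real on the real axis. Thus $\ln|b|=-\sum_lg_K(\cdot,\zeta_l)$, where the zeros $\zeta_l$ are closed under conjugation.

The following standard facts are used; see [16].

1. *Equilibrium measures.* For $\omega'\in[\omega,2\omega]\cup\{\infty\}$, let $\tau_{\omega'}$ be the unique probability measure of least $g_K$-energy on $E'=j[-\omega',\omega']$. Its potential $h_{\omega'}=U_K^{\tau_{\omega'}}$ is continuous, is at most $\ell_{\omega'}$, and equals $\ell_{\omega'}$ on $E'$. For finite $\omega'$, we have $\ell_{\omega'}-h_{\omega'}=U_{E'}^{\sigma'}$, where $\sigma'$ is the equilibrium measure on $K$. The measure $\tau_{\omega'}$ is a mixture of harmonic measures seen from $K$. Its density is therefore comparable to $(\omega'^2-\nu^2)^{-1/2}$, or to $\langle\nu\rangle^{-2}$ if $\omega'=\infty$. We drop the subscript when $\omega'=\omega$.

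2. *Jensen's inequality.* For a probability measure $\eta$ on the axis with density $\eta'$,
$$
\int\ln|\phi|\,d\eta\le\ln\|\phi\|_{L^2(\operatorname{supp}\eta)}+\tfrac12\int\ln\eta'\,d\eta .
$$

3. *Principle of descent.* If measures $\eta_k$ on $\mathbb J$ converge weakly to $\eta$ and $s_k\to s$, then $\liminf U_F^{\eta_k}(s_k)\ge U_F^\eta(s)$. Consequently, a continuous lower bound for $U_F^\eta$ on a compact set holds for $U_F^{\eta_k}$ up to $o(1)$, uniformly on shrinking neighborhoods of that set.

4. *Green function of the band.* For $\lambda<0$ and $|\nu|>\omega'$, put $x=e^{-\operatorname{arsinh}(|\lambda|/\omega')}$ and $y=e^{-\operatorname{arcosh}(|\nu|/\omega')}$. Then
$$
g_{E'}(j\nu,\lambda)=\frac12\ln\frac{1+x^2y^2}{x^2+y^2}\le\operatorname{arcosh}\frac{|\nu|}{\omega'}. \tag{8}
$$

### A.1. Reduction to Blaschke Products

**Lemma A.1.** *For every ROM there is a Blaschke product $b$ of degree at most $2k$ such that, for all admissible $v$,*

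$$
\|b\|_{L^2(E)}\lesssim\|G-G_k\|_\Omega,\qquad\|vb/\langle s\rangle\|_2\lesssim\|G-G_k\|_v .
$$

*Proof.* Let $e_1$ and $e_2$ be the linear and quadratic errors. If $\kappa_1\ne0$, put $\epsilon=e_1/\kappa_1$. Otherwise put $\epsilon(s)=\kappa_2^{-1}\int_\Omega e_2(s,j\nu)\,d\nu$. In both cases,

$$
\|\epsilon\|_{L^2(E)}\lesssim\|G-G_k\|_\Omega,\qquad\|v\epsilon\|_2\lesssim\|G-G_k\|_v .
$$

Moreover, $\epsilon$ is the Markov function of $\varphi\,d\mu$ minus an element of $\mathcal R_q$. Here $q=\det(sI-A_k)$, and $\varphi$ is either $1$ or $2\arctan(\omega/|\lambda|)$.

Approximate $\varphi\,d\mu$ by simple measures on $K$ and apply Lemma 3.3. Along a subsequence, the factors $S$ converge to the Markov function of a probability measure on $K$. This limit has no zeros in $\mathbb C\setminus K$, so the polynomials $N$ converge as well. Hence

$$
\epsilon=\frac{N}{q^2(s+\beta)}\cdot(s+\beta)S .
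$$

The first factor is real rational of degree at most $2k+1$ and vanishes at infinity. The second omits $(-\infty,0]$ on $\hat{\mathbb C}\setminus K$. It therefore has bounded argument and is outer [14].

The Poisson–Jensen formula thus applies to $\epsilon$, and the poles contribute nonnegative terms. The boundary values on $K$ satisfy $|\epsilon|\ge|\operatorname{Im}\epsilon|=\pi\varphi\mu'$ almost everywhere. Harmonic measure from points of $\mathbb J$ is uniformly comparable to the arcsine measure, so Szegő's condition bounds the boundary term from below.

Let $b$ have the zeros of $\epsilon$ in $\hat{\mathbb C}\setminus K$, with one zero at infinity removed. Since $e^{-g_K(s,\infty)}\asymp1/\langle s\rangle$ on $\mathbb J$, we obtain $|\epsilon|\gtrsim|b|/\langle s\rangle$ there. $\square$

Fix a closed chordal neighborhood of $\mathbb J$, of radius $\delta_0$, that is disjoint from $K$. Put $\delta=\delta_0k^{-2}$ and

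$$
b^*(s)=\max\{|b(t)|:\chi(s,t)\le\delta\},\qquad s\in\mathbb J .
$$

**Lemma A.2.** *Let $b_0,b_1$ be Blaschke products with $2\deg b_0+\deg b_1\le2k-1$. There is a ROM with poles in $K$ such that, for every weight $0\le w\le1$,*

$$
\|G-G_k\|_w\lesssim k^2\,\big\|\sqrt w\,b_0b_1^*/\langle s\rangle\big\|_2 .
$$

*Proof.* Complete $b_0^2b_1$ to a Blaschke product $b$ of degree $2k$ by adding zeros at infinity. The function $T=(b+1/b)/2$ is real rational of degree $2k$, and $|T|\le1$ on $K$. Its denominator $D$ has degree at most $2k-1$ and may be taken positive on $K$.

Gauss quadrature for $d\mu/D$ gives a measure $\mu_k=\sum_{l\le k}a_l\delta_{x_l}$, with $a_l>0$ and $x_l\in K$, that agrees with $\mu$ on all $P/D$ with $\deg P\le2k-1$. These functions include $1$ and $\lambda\mapsto(T(s)-T(\lambda))/(s-\lambda)$. Therefore

$$
e(s):=\int\frac{d(\mu-\mu_k)(\lambda)}{s-\lambda}=\frac{2b(s)}{1+b(s)^2}\int\frac{T(\lambda)\,d(\mu-\mu_k)(\lambda)}{s-\lambda}.
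$$

Since $b(\infty)=0$, the modulus $|b|$ is uniformly less than one on the fixed neighborhood. There we have $e=b_0^2\tilde e$, with $\tilde e$ analytic and $|\tilde e|\lesssim|b_1|/\langle s\rangle$.

Take $A_k=\operatorname{diag}(x_l)$, $B_k=(\sqrt{a_l})_l$, $C_k=\kappa_1B_k^T$ and $M_{k,1}=\kappa_2I$. The two errors are $\kappa_1e(s)$ and $\kappa_2(e(s)-e(t))/(t-s)$. With $\psi=|b_0|b_1^*$, we claim that

$$
|e(s)-e(t)|\lesssim\delta^{-1}\chi(s,t)\,\big(\psi(s)+\psi(t)\big),\qquad s,t\in\mathbb J .
$$

This is immediate if $\chi(s,t)\ge\delta/2$. Otherwise, write

$$
e(s)-e(t)=b_0(s)^2\big(\tilde e(s)-\tilde e(t)\big)+\big(b_0(s)^2-b_0(t)^2\big)\tilde e(t).
$$

Cauchy's estimates give $|\tilde e(s)-\tilde e(t)|\lesssim\delta^{-1}\chi\,b_1^*(s)$ and $|b_0(s)-b_0(t)|\lesssim\chi$. Also $|\tilde e(t)|\lesssim\min(b_1^*(s),b_1^*(t))$. These prove the claim.

The quadratic error is thus $\lesssim k^2(\psi(s)+\psi(t))/(\langle s\rangle\langle t\rangle)$. Integrating and using $w\le1$ finishes the proof. $\square$

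**Lemma A.3.** *For $\omega'\in[\omega,2\omega]\cup\{\infty\}$, there is a ROM with poles in $K$ such that, for $0\le w\le1$,*

$$
\|G-G_k\|_w\le k^{O(1)}\sup_\nu\sqrt{w(\nu)}\,e^{-2kh_{\omega'}(j\nu)}. \tag{9}
$$

*Proof.* Take $b_0=1$, and place the zeros $\zeta_l$ of $b_1$ at the quantiles $(l-\frac12)/(2k-1)$ of $\tau_{\omega'}$. The function $g_K+\ln\chi$ is smooth near $\mathbb J\times\mathbb J$. For $s\in\mathbb J$ and $\chi(s,t)\le\delta$, it follows that

$$
g_K(t,\zeta)\ge\phi(\zeta)-O(\delta),\qquad\phi(\zeta):=g_K(s,\zeta)-\ln\Big(1+\frac\delta{\chi(s,\zeta)}\Big).
$$

The total variation of $\phi$ along $\mathbb J$ is $O(\ln k)$. Hence

$$
\sum_l\phi(\zeta_l)\ge(2k-1)\int\phi\,d\tau_{\omega'}-O(\ln k).
$$

A disc of radius $\rho$ has $\tau_{\omega'}$-mass $O(\sqrt\rho)$, so $\int\phi\,d\tau_{\omega'}\ge h_{\omega'}(s)-O(\sqrt\delta)$. Thus $b_1^*\le k^{O(1)}e^{-2kh_{\omega'}}$, and Lemma A.2 applies. $\square$

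### A.2. The Attenuation Available to a Filter

On the stopband $|\nu|>\omega$, define

$$
d\eta_0=\frac{2\omega}{\pi^2}\,\frac{d\nu}{\nu^2-\omega^2}.
$$

**Lemma A.4.** *We have $\int(\ell-h)\,d\eta_0=\theta^*/2$. For every admissible $v$ and every finite measure $\eta\le\eta_0$,*

$$
\int\ln\frac1{|v|}\,d\eta\le n_v+\eta(\mathbb J). \tag{10}
$$

*Proof.* Let $H(s)$ be the harmonic measure of the stopband in the open half-plane containing $s$, and put $H=1$ on the stopband. Then $H$ is bounded and superharmonic on $\hat{\mathbb C}\setminus E$. It tends to zero on $E$, except at the endpoints. Hence it is the Green potential of its Riesz measure.

On each side of the stopband, the normal derivative of $1-H$ is $2\omega/(\pi(\nu^2-\omega^2))$. The Riesz measure is therefore $\eta_0$, and $U_E^{\eta_0}=H\le1$.

Since $H(\lambda)=\frac2\pi\arctan(|\lambda|/\omega)$ on $K$, Fubini's theorem gives

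$$
\int(\ell-h)\,d\eta_0=\int U_E^\sigma\,d\eta_0=\int H\,d\sigma=\theta^*/2 .
$$

Let $\zeta_1,\dots,\zeta_{n_v}$ be the zeros of $v$ in $\hat{\mathbb C}$. The maximum principle gives $\ln(1/|v|)\le\ln\sqrt2+\sum_lg_E(\cdot,\zeta_l)$. Integrating against $\eta$ proves (10). $\square$

### A.3. Proof of Parts (a) and (b)

For any ROM, put $I_k=\|G-G_k\|_\Omega$ and $W_k=\|G-G_k\|_v$, and take $b$ from Lemma A.1. Then

$$
\int\ln|b|\,d\tau_{\omega'}=-\sum_lh_{\omega'}(\zeta_l)\ge-2k\ell_{\omega'} .
$$

Apply Jensen's inequality to $b$ on $E$ and to $vb/\langle s\rangle$ off $E$, using the normalized restrictions of $\tau_{\omega'}$. With $\vartheta=\tau_{\omega'}(E)$, this gives

$$
\vartheta\ln I_k+(1-\vartheta)\ln W_k\ge-2k\ell_{\omega'}-\int_{|\nu|>\omega}\ln\frac1{|v|}\,d\tau_{\omega'}-O(1). \tag{11}
$$

For $\omega'=\omega$, the terms containing $v$ and $W_k$ are absent, so $\mathcal E_k\gtrsim e^{-2k\ell}$. Inequality (9) with $w=1_\Omega$ gives a well-damped ROM with band error at most $k^{O(1)}e^{-2k\ell}$. Together with (5), this proves (a).

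Now take $\omega'=\infty$. For a $\Gamma$-optimal ROM, (1) and (9) give

$$
I_k\le2W_k\le k^{O(1)}e^{-2k\ell_\infty}.
$$

In (11), $\vartheta>0$ is fixed. Since $\tau_\infty\lesssim\eta_0$ on the stopband, the integral is $O(n_v+1)$ by (10). Inserting the upper bound for $W_k$ proves (b).

### A.4. Proof of Part (d)

The main step shows that the optimal in-band rate forces the filter to attenuate by $e^{-2k(\ell-h)}$ in the logarithmic mean.

**Lemma A.5.** *Suppose that $\Gamma$-optimal ROMs satisfy $\ln I_k\le-2k\ell+o(k)$ along a sequence of orders. Let $\eta$ be a fixed measure supported in $|\nu|\ge\omega_0>\omega$, with density bounded by a multiple of $\langle\nu\rangle^{-2}$. Along that sequence,*

$$
\int\ln\frac1{|v|}\,d\eta\ge2k\int(\ell-h)\,d\eta-o(k). \tag{12}
$$

*Proof.* *Step 1: distribution of the zeros.* Take $b$ from Lemma A.1. Let $\eta_1$ be any probability measure bounded by a multiple of $\tau$. Jensen's inequality gives

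$$
\sum_lU_K^{\eta_1}(\zeta_l)\ge2k\ell-o(k). \tag{13}
$$

First take $\eta_1=\tau$. Since $h$ is continuous, symmetric under conjugation, and less than $\ell$ off $E$, we can factor $b=b_0b_2$. Here $\deg b_0=o(k)$, $\deg b_2=2k-o(k)$, and the zeros of $b_2$ tend uniformly to $E$.

Let $\tilde\tau$ be a weak limit point of the normalized zero distributions of $b_2$. Each $U_K^{\eta_1}$ is continuous, so (13) gives $\int U_K^{\tilde\tau}d\eta_1\ge\ell$ for all $\eta_1$. Also $\int U_K^{\tilde\tau}d\tau=\int h\,d\tilde\tau=\ell$. Hence $U_K^{\tilde\tau}=\ell$ almost everywhere on $E$.

By lower semicontinuity, $U_K^{\tilde\tau}\le\ell$ on all of $E$. Thus $\tilde\tau$ has least energy, and $\tilde\tau=\tau$. Consequently,

$$
\ln|b_2|=-2kh+o(k)\quad\text{uniformly on compact subsets of }\mathbb J\setminus E. \tag{14}
$$

*Step 2: the filtered error also has the optimal rate.* Fix a small $\varepsilon>0$. Choose a closed symmetric arc $\Sigma\subset\mathbb J\setminus E$ through infinity such that $h\ge\ell-\varepsilon$ on $\mathbb J\setminus\Sigma$.

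Let $\hat\tau$ be the balayage of $\tau$ onto $\Sigma$ in $\hat{\mathbb C}\setminus K$. Its potential equals $h$ on $\Sigma$. Its mass $a$ lies in $(0,1)$, since $K$ has positive harmonic measure in $\hat{\mathbb C}\setminus(K\cup\Sigma)$. Consider the probability measure

$$
(1-\varepsilon)\tau+\varepsilon\hat\tau/a .
$$

Its potential is at least $h+\gamma$ on $\Sigma$, for some $\gamma>0$, and at least $(1-\varepsilon)(\ell-\varepsilon)$ on the rest of $\mathbb J$.

Choose $b_1$ of degree $2k-1-2\deg b_0$ whose zeros lie on $\mathbb J$ and have this limiting distribution. By descent and (14), $b_1^*\le e^{-\gamma k}|b_2|$ on $\Sigma$ for large $k$. Lemmas A.2 and A.1 now give

$$
W_k\le\Gamma\mathcal E_k(v)\lesssim k^2e^{-\gamma k}W_k+e^{-2k(1-\varepsilon)(\ell-\varepsilon)+o(k)} .
$$

The first term on the right can be absorbed. Since $\varepsilon$ is arbitrary, $\ln W_k\le-2k\ell+o(k)$.

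*Step 3: attenuation.* Normalize $\eta$ to have mass one. Lemma A.1, Step 2 and Jensen's inequality give

$$
\int\ln|vb_0b_2|\,d\eta\le-2k\ell+o(k).
$$

The potential $U_K^\eta$ is bounded, so $\int\ln|b_0|\,d\eta=o(k)$. Inserting (14) gives (12). $\square$

*Necessity.* Apply (12) and (10) to the restriction of $\eta_0$ to $|\nu|\ge\omega_0$. This yields

$$
\liminf\frac{n_v}k\ge2\int_{|\nu|\ge\omega_0}(\ell-h)\,d\eta_0 .
$$

By Lemma A.4, the right side tends to $\theta^*$ as $\omega_0\downarrow\omega$.

*Sufficiency.* On the stopband, define

$$
d\hat\sigma=\frac1\pi\int_K\frac{|\lambda|\,d\sigma(\lambda)}{\lambda^2+\nu^2}\,d\nu .
$$

Its mass is $\theta^*/2$. For $s\in\mathbb J$, the function $g_E(s,\cdot)$ on the left half-plane is the Poisson integral of its boundary values, and these vanish on $E$. Hence $U_E^{\hat\sigma}=U_E^\sigma=\ell-h$ on $\mathbb J$.

Choose $n_v=\lceil\theta^*k\rceil$ points $j\nu_l$ in the stopband, closed under conjugation and including infinity, such that $\frac1{2k}\sum_l\delta_{j\nu_l}\to\hat\sigma$. We use the generalized Chebyshev filter with these transmission zeros [17]. With $z(\nu)$ as in Lemma 3.5 and $z_l=z(\nu_l)\in(-1,1)$, it is defined by

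$$
Z=\prod_l\frac{z-z_l}{1-z_lz},\qquad R=\frac{Z+Z^{-1}}2,\qquad|v(j\nu)|^2=\frac1{1+R(\nu)^2}.
$$

The function $R$ is real rational in $\nu$ of degree $n_v$, its square is even, and $|R|\le1$ on $\Omega$. Spectral factorization therefore gives a strictly proper admissible filter of order $n_v$.

Off the band, $Z$ is real, so $|v|\le2|Z|$ on all of $\mathbb J$. Since $\ln|Z|=-\sum_lg_E(\cdot,j\nu_l)$, descent gives

$$
|v|\le e^{-2k(\ell-h)+o(k)}
$$

uniformly on $\mathbb J$. By (9), $\mathcal E_k(v)\le e^{-2k\ell+o(k)}$. Inequality (1) and part (a) finish the proof of (d).

### A.5. Proof of Part (c)

Write $n=n_v$, $X=\ln I_k+2k\ell$ and $Y=\ln W_k+2k\ell$. By (a), it suffices to estimate $X$. For $\omega'=\omega e^\Delta\le2\omega$, formula (6) and the density of $\tau_{\omega'}$ give

$$
\ell-\ell_{\omega'}\asymp\Delta,\qquad1-\vartheta\lesssim\sqrt\Delta .
$$

*Upper bound.* For $n<4k$, the bound follows from (b). For $n\ge4k$, take $\Delta=4k^2/n^2$. At $|\nu|=\omega'e^t$ with $t\ge0$, inequality (8) gives

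$$
2k(\ell_{\omega'}-h_{\omega'})\le2k\operatorname{arcosh}(e^t)\le2k\big(t+\sqrt{2t}\big)\le nt+\frac{2k^2}{n-2k}\le n(t+\Delta)\le\ln\frac1{|v|}.
$$

Thus the supremum in (9) is at most $e^{-2k\ell_{\omega'}}$, and

$$
X-\ln2\le Y\le O(k^3/n^2)+O(\ln k). \tag{15}
$$

*Lower bound for large $n/k$.* On $\omega<|\nu|\le\omega'$, we have $\ln(1/|v|)\le n\Delta+\ln\sqrt2$. Hence (11) gives, with positive constants $c_3,c_4$,

$$
\vartheta X+(1-\vartheta)Y\ge c_3k\Delta-c_4n\Delta^{3/2}-O(1).
$$

Now take $\Delta=\gamma^2k^2/n^2$ with $\gamma=c_3/(2c_4)$. The right side is at least $\frac12c_3\gamma^2k^3/n^2-O(1)$. By (15),

$$
(1-\vartheta)Y\le O(k/n)\,\frac{k^3}{n^2}+O(\ln k).
$$

There is therefore a constant $\theta_0\ge4$ such that, for $n\ge\theta_0k$, we have $\omega'\le2\omega$, $\vartheta\ge1/2$ and $X\ge c_1k^3/n^2-O(\ln k)$.

*Lower bound for $n\le\theta_0k$.* It remains to show that $X\ge c_1k$ for some $c_1>0$ and all large $k$. If this fails, then $X\le o(k)$ along a sequence, and Lemma A.5 applies.

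Let $\eta$ be the uniform probability measure on $[\omega e^\Delta,\omega e^{2\Delta}]$, for a small fixed $\Delta$. On this interval, $\ln(1/|v|)\le2\theta_0k\Delta+\ln\sqrt2$. The equality in (8) gives $\ell-h=U_E^\sigma\gtrsim\sqrt\Delta$ there. Thus (12) implies $\theta_0\Delta\gtrsim\sqrt\Delta$, which is false for small $\Delta$.

This proves (c) and completes the proof of Theorem 3.8. $\square$
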